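# Cubic worst-case complexity of a nonmonotone Barzilai–Borwein smoothing Newton method for weighted complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the worst-case cost of the safeguarded nonmonotone Barzilai–Borwein (BB) smoothing Newton method of Wu and Liu. We consider weighted complementarity problems given by a strongly monotone Lipschitz mapping with Lipschitz derivative. From an initial residual at most $R$, the method reaches a fixed tolerance in $O(R^3)$ iterations with $O(R^3\log R)$ rejected trials. Both orders are attained with two complementarity pairs, for all admissible parameters and from an open set of starting points, by mappings whose constants do not depend on $R$. The same problem is a worst case for every nonincreasing reference sequence that dominates the merit values. This gives sharp bounds for the maximum and averaging rules as well. With six pairs, no deterministic safeguarded initializer computed from the iterates, their residuals, and past step lengths improves the cubic order. Rescaling the reference update gives $O(R)$ iterations, which is optimal among these reference rules. For the natural-residual smoothing function, a $3\times3$ symmetric positive-definite linear problem already needs $\Omega(R^2)$ iterations.

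**Keywords:** weighted complementarity problem; smoothing Newton method; nonmonotone line search; Barzilai–Borwein step; worst-case complexity

**Mathematics Subject Classification:** 65K05, 90C33, 90C60

## 1. Introduction

Complementarity problems describe equilibria through pairs of nonnegative variables with zero product. Potra [1] allowed these products to take prescribed nonnegative values. We consider the resulting weighted complementarity problem (WCP) in the form

$$x\ge0,\qquad s\ge0,\qquad f(x)-s=0,\qquad x\circ s=w, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^n$, $w\in\mathbb R^n_+$, and $\circ$ is the componentwise product.

Smoothing Newton methods [2] rewrite (1.1) as an equation $H(z)=0$ and search along Newton directions using the merit function $M=\frac12\|H\|^2$. A nonmonotone search compares trial values with a reference $C_k\ge M(z^k)$. Classical references are the maximum of recent merit values [3] and their weighted average [4]. For WCPs, Tang and Zhang [5] used the rational update

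$$C_{k+1}=\frac{(C_k+1)M(z^{k+1})}{M(z^{k+1})+1}. \tag{1.2}$$

Wu and Liu [6] combined (1.2) with a safeguarded BB factor [7] that initializes backtracking after the full step is rejected. They proved global and local quadratic convergence of this method, called NBB, under monotonicity, boundedness, and regularity assumptions. They gave no iteration bound. Their experiments show fewer rejected trials, but also runs in which $C_k$ hardly moves for thousands of iterations. Those runs lie outside their theory, and they name other reference updates as a topic for future work.

Upper complexity bounds are known for nonmonotone minimization methods [8, 9] and for noninterior path following on linear problems [10]. For equations with a Lipschitz, uniformly invertible Jacobian, Polyak and Tremba [11] showed that suitably damped Newton steps reach the quadratic phase in $O(R)$ iterations, where $R$ bounds the initial residual. Yudin and Gasnikov [12] recently gave oracle lower bounds for nonlinear systems. To our knowledge, these results leave open whether the cost of damping and the cost of a slowly decreasing reference can multiply on a problem of fixed dimension and conditioning.

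We show that they can, for every admissible reference rule at once. Table 1 lists the consequences.

**Table 1.** Worst-case iteration counts to a fixed tolerance, with the BB initializer, on the strongly monotone class of Theorem 4.1. The worst-case number of rejected trials is larger by a factor $\Theta(\log R)$.

| Reference update | Iterations |
|---|---|
| Rational update (1.2), that is, NBB | $\Theta(R^3)$ |
| Maximum of the last $p+1$ merit values [3] | $\Theta((p+1)R)$ |
| Average with factor $\eta<1$ [4], for $R\ge1/(1-\eta)$ | $\Theta(R/(1-\eta))$ |
| Average with factor $\eta=1$ | $\exp(\Theta(R))$ |
| Rescaled rational update (4.13) | $\Theta(R)$ |

Our contributions are the following:

- For each large $R$, we construct one strongly monotone planar problem that is hard for every admissible reference rule. Until the residual has halved, each new residual stays within a constant of $\sqrt{2C_k}$. Together with an upper bound, this proves Table 1.
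- With the rational update, the cubic order persists in $\mathbb R^6$ for every deterministic safeguarded initializer based on iterates, residuals, and past steps.
- For $\tau=0$, the default smoothing function of [6], the iteration count can be exponential in the input length on symmetric positive-definite linear problems.

Several ingredients have precedents. Interpolation along a prescribed trajectory is used in [13], and rotating trajectories appear in [14, 15]. Lemma 4.1 adapts the nested-interval argument for lacunary sequences [16, 17], and Section 5.2 uses a known active-set cycle [18]. The main new device is a periodic pattern that offers the line search both a level route and a descending route.

Section 2 describes the method, and Section 3 proves the upper estimate. Section 4 gives the planar construction and the sharp bounds. Section 5 treats other initializers and linear problems, and Section 6 concludes.

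## 2. Preliminaries

We work in exact arithmetic. Norms are Euclidean unless indicated, and $\mathbf 1$ is the all-ones vector. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and put $J=(1-\mathrm i)/\sqrt2$. Thus $\|Ju\|=\|u\|$ and $\langle Ju,u\rangle=\|u\|^2/\sqrt2$.

**Definition 2.1.** For $m,L,K>0$, the class $\mathcal F_n(m,L,K)$ consists of the differentiable mappings $f:\mathbb R^n\to\mathbb R^n$ such that, for all $x,y,d$,

$$\langle f'(x)d,d\rangle\ge m\|d\|^2,\qquad \|f'(x)\|\le L,\qquad \|f'(x)-f'(y)\|\le K\|x-y\|.$$

These mappings satisfy the structural condition [6, Assumption 3.1]. For fixed $\tau\in[0,2)$, the smoothing function of [6] can be written as $\varphi=(1+\mu)\psi$, where

$$\psi_i=x_i+s_i-\sqrt{(x_i-(1-\tau)s_i)^2+\tau(2-\tau)s_i^2+\tilde w_i(\mu)},\qquad \tilde w_i(\mu)=\frac{(4-2\tau)w_i+2\mu^2}{(1+\mu)^2}.$$

Set $z=(\mu,x,s)$ and $H(z)=(\mu,\ f(x)-s,\ \varphi)$.

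**Algorithm 2.1.** Choose $\lambda,\gamma,\sigma\in(0,1)$ and $\mu_0\ge\gamma$ with $\kappa:=\sigma(2-\sqrt2\gamma)<1$. Choose $z^0=(\mu_0,x^0,s^0)$ and put $C_0=M(z^0)$. Repeat the following for $k=0,1,\dots$

**Step 1.** With $\beta_k=\gamma\min\{1,C_k\}$, solve $H'(z^k)\Delta z^k=-H(z^k)+(\beta_k,0,0)$.

**Step 2.** Let $\alpha_k$ be the first of $1,\rho_k,\rho_k\lambda,\rho_k\lambda^2,\dots$ that satisfies

$$M(z^k+\alpha\Delta z^k)\le(1-\kappa\alpha)C_k. \tag{2.1}$$

**Step 3.** Set $z^{k+1}=z^k+\alpha_k\Delta z^k$ and choose $C_{k+1}$.

**Definition 2.2.** The reference sequence is *admissible* if $M(z^{k+1})\le C_{k+1}\le C_k$ for all $k$. The initializer is *safeguarded* if $\underline\rho\le\rho_k<1$ for a fixed $\underline\rho>0$.

NBB uses (1.2) and the following *BB initializer*. Given $0<p_{\min}\le p_{\max}$, let $p_k$ be the projection onto $[p_{\min},p_{\max}]$ of

$$P_k=\frac{\langle z^k-z^{k-1},\,H(z^k)-H(z^{k-1})\rangle}{\|H(z^k)-H(z^{k-1})\|^2}.$$

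If $k=0$, or if $P_k$ is undefined or nonpositive, take $p_k=p_{\max}$. With $\alpha_{-1}=1$, set

$$\rho_k=\max\{\min\{1,p_k\},\min\{p_{\max},\alpha_{k-1}\}\},$$

and replace the value $1$ by $\lambda$. This initializer is safeguarded with $\underline\rho=\min\{\lambda,p_{\min}\}$.

Without iteration indices, the equations of Step 1 are

$$\Delta\mu=\beta-\mu,\qquad f'(x)\Delta x=-f(x)+s+\Delta s,\qquad \psi_x\Delta x+\psi_s\Delta s=-\frac{1+\beta}{1+\mu}\psi-\psi_\mu\Delta\mu. \tag{2.2}$$

We write $\Lambda=1/\lambda$, $r_k=\|H(z^k)\|$, and $\bar r_k=\sqrt{2C_k}$. For a fixed tolerance $\mathrm{tol}>0$, let

$$N=\inf\{k:r_k\le\mathrm{tol}\},\qquad N_{1/2}=\inf\{k:r_k\le r_0/2\}.$$

Every admissible sequence satisfies $C_{k+1}=(1-\theta_k)C_k+\theta_kM(z^{k+1})$ for some $\theta_k\in[0,1]$. Factoring the differences of squares gives

$$\tfrac12\theta_k(\bar r_k-r_{k+1})\le\bar r_k-\bar r_{k+1}\le\theta_k(\bar r_k-r_{k+1}). \tag{2.3}$$

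For (1.2), the weight is $\theta_k=1/(1+M(z^{k+1}))$.

Constants may depend on the parameters of the method and on $n,w,m,L,K,\mathrm{tol}$. They never depend on $R$, $k$, or the reference sequence.

We use two smooth cutoffs on $[0,\infty)$:

- For $D>1$, the function $\chi_D$ decreases from $D$ on $[0,1]$ to $0$ on $[3D,\infty)$, with $|\chi_D'|\le1/2$.
- For $\delta\in(0,1)$, the function $\tilde\chi_\delta$ decreases from $1$ near zero to $0$ on $[\delta,\infty)$, with $|t\tilde\chi_\delta'(t)|\le\delta$. A slowly varying function of $\ln t$ has these properties.

## 3. An upper estimate

This section extends the standard damping estimate, as in [11], to Algorithm 2.1.

**Lemma 3.1.** *Let $f\in\mathcal F_n(m,L,K)$ and $0<\underline\mu\le\mu_0$. On $[\underline\mu,\mu_0]\times\mathbb R^{2n}$, the Jacobian $H'$ is nonsingular and Lipschitz continuous. For $0\le\beta\le\mu_0$, the solution of (2.2) satisfies $\|\Delta z\|\le c(1+\|H(z)\|)$.*

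*Proof.* The square root in $\psi_i$ is the norm of the vector

$$\Big(x_i-(1-\tau)s_i,\ \sqrt{\tau(2-\tau)}\,s_i,\ \sqrt{\tilde w_i(\mu)}\Big).$$

This vector is bounded away from zero and has bounded first and second derivatives. Hence $\psi$ has bounded first and second derivatives, and $H'$ is Lipschitz.

The radicand exceeds each of $(x_i-(1-\tau)s_i)^2$, $(s_i-(1-\tau)x_i)^2$, and $\frac\tau2(x_i+s_i)^2$. The diagonal matrices $\psi_x,\psi_s$ therefore have positive entries, and $\psi_x+\psi_s\succeq(2-\sqrt{2\tau})I$.

Suppose that $\Delta s=f'(x)\Delta x+a$ and $\psi_x\Delta x+\psi_s\Delta s=b$. Put $p=(\psi_x+\psi_s)^{-1}b$ and $d=\Delta x-p$. Then $\psi_xd+\psi_s(\Delta s-p)=0$, so

$$0\ge\langle d,\Delta s-p\rangle\ge m\|d\|^2-\|d\|\,\|f'(x)p-p+a\|.$$

Thus $\|\Delta x\|+\|\Delta s\|\le c(\|a\|+\|b\|)$. This proves nonsingularity, and applying it to (2.2) gives the bound. □

**Theorem 3.1.** *Let $f\in\mathcal F_n(m,L,K)$, let the reference sequence be admissible, and let the initializer be safeguarded. There is $c_1>0$ such that every iteration $k<N$ satisfies*

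$$r_{k+1}\le\bar r_k-c_1 \tag{3.1}$$

*and rejects $O(\ln(2+r_0))$ trials.*

*Proof.* The sequence $\beta_k$ is nonincreasing, and $\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\beta_k$. By induction, $\beta_k\le\mu_k\le\mu_0$. For $k<N$, Lemma 3.1 therefore applies at all trial points with $\underline\mu=\gamma\min\{1,\mathrm{tol}^2/2\}$. It gives $\|\Delta z^k\|\le c\bar r_k$.

Since $\beta_k\le\gamma\bar r_k/\sqrt2$, Taylor's formula yields

$$\|H(z^k+\alpha\Delta z^k)\|\le(1-\alpha)r_k+\alpha\beta_k+c\alpha^2\bar r_k^2\le\bar r_k\Big(1-\frac{\kappa\alpha}{2\sigma}+c\alpha^2\bar r_k\Big).$$

We have $\sigma<1$ and $\sqrt{1-t}\ge1-t/2-t^2/2$ on $[0,1]$. Hence (2.1) holds whenever $\alpha\le c'/\bar r_k$, for some $c'>0$. Consequently

$$\alpha_k\ge\min\{\underline\rho,\lambda c'/\bar r_k\}\ge c''/\bar r_k.$$

This bounds the number of rejections. Finally, (2.1) gives $r_{k+1}\le\bar r_k(1-\kappa\alpha_k/2)$, which proves (3.1). □

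## 4. One lower bound for every reference rule

The main result shows that (3.1) is sharp at every iteration until the residual has halved.

**Theorem 4.1.** *Fix $\tau$, $w\in\mathbb R^2_+$, and the parameters of Algorithm 2.1 with the BB initializer. There are $m,L,K,c_2>0$, depending only on $\lambda,\kappa,p_{\max}$, with the following property.*

*For every sufficiently large $R$, there are a $C^\infty$ mapping $f\in\mathcal F_2(m,L,K)$ and a nonempty open set of pairs $(x^0,s^0)$ with $\lambda R/2\le r_0\le R$. For every start in this set and every admissible reference sequence, each iteration $k<N_{1/2}$ satisfies*

$$r_{k+1}\ge\bar r_k-c_2 \tag{4.1}$$

*and rejects at least $\log_\Lambda R-O(1)$ trials.*

The iterates will visit sites of three types, numbered $0,1,2$. The route $0\to1\to0$ lowers the residual, whereas $0\to2\to0$ restores its value. The second route begins with the longer step, so backtracking takes it whenever the reference permits.

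### 4.1. Auxiliary results

The first lemma will keep all unwanted trial points away from the sites.

**Lemma 4.1.** *Let $(b_i)$ be a countable family of reals with $\inf|b_i|>0$. Suppose that each interval $[t,2t)$ contains $|b_i|$ for at most $n_0$ indices. There is $\delta_0>0$ such that, for every real family $(q_i)$, some $\omega\in[1/4,3/4]$ satisfies*

$$\operatorname{dist}(b_i\omega+q_i,\mathbb Z)\ge\delta_0\quad\text{for all }i.$$

*Proof.* Choose $b_*\in(0,1]$ with $b_*\le\inf|b_i|$, and an integer $j\ge2$ with $T:=2^j>3n_0j$. Put $\delta_0=b_*/(2T^2)$. We construct nested closed intervals $I_l\subset[1/4,3/4]$ of length $T^{-l-1}/2$, with $I_0$ arbitrary.

Divide $I_l$ into $T$ equal closed parts. At most $n_0j$ indices satisfy $b_*T^l\le|b_i|<b_*T^{l+1}$. For each of them, the map $\omega\mapsto b_i\omega+q_i$ sends $I_l$ to an interval shorter than $1/2$. It sends each part to an interval of length at least $\delta_0$. So the open $\delta_0$-neighborhood of $\mathbb Z$ meets the images of at most three parts.

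Some part avoids all these exclusions, and we take it as $I_{l+1}$. The common point of the intervals has the required property. □

The second lemma controls the complementarity block when $x$ is large.

**Lemma 4.2.** *Let $\mu\in[\gamma,\mu_0]$, $x\ge\varepsilon^{-1}\mathbf 1$, and $\|s\|_\infty\le\varepsilon^{3/4}$, where $\varepsilon$ is sufficiently small. Then $\varphi=O(\varepsilon^{3/4})$. If $\beta=\gamma$ and $\Delta x=O(\varepsilon^{-1})$, the first and last equations of (2.2) imply*

$$\|s+\alpha\Delta s\|_\infty\le\varepsilon^{3/4}\qquad(0\le\alpha\le1).$$

*Proof.* We omit the component index. With $p=x-(1-\tau)s\ge1/(2\varepsilon)$, we have

$$\psi=(2-\tau)s+E,\qquad E=p-\sqrt{p^2+\tau(2-\tau)s^2+\tilde w(\mu)}.$$

Here $E,E_\mu,E_s=O(\varepsilon)$ and $E_x=O(\varepsilon^2)$. This gives the bound on $\varphi$, and turns the last equation of (2.2) into

$$(1+\gamma)s+(1+\mu)\Delta s=O(\varepsilon)(1+|\Delta s|).$$

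Hence $\Delta s=O(1)$, and then

$$s+\Delta s=\frac{\mu-\gamma}{1+\mu}\,s+O(\varepsilon).$$

The coefficient lies in $[0,\mu_0/(1+\mu_0)]$, so $|s+\Delta s|\le\varepsilon^{3/4}$. Convexity completes the proof. □

### 4.2. Construction of the problem

Put $D=\Lambda+6$, and define the depths $D_0=D_1=D$ and $D_2=4$. For an integer $Q$ and $\omega\in[1/4,3/4]$, let

$$v_0=-1+\mathrm iQ\omega,\qquad v_1=-1+\mathrm iQ(1-\omega),\qquad v_2=\Lambda+\mathrm iQ(Q-\Lambda\omega),$$

$$a_0=0,\qquad a_1=v_0,\qquad a_2=\Lambda v_0,\qquad \Gamma=(-2+\mathrm iQ)\mathbb Z+\mathrm iQ^2\mathbb Z.$$

A *site of type $j$* is a point of $a_j+\Gamma$. If $a$ has type $0$, then $a+v_0$ has type $1$ and $a+\Lambda v_0$ has type $2$. If $a$ has type $j\in\{1,2\}$, then $a+v_j$ has type $0$.

A *long position* is a point $a+\Lambda^lv_j$, where $a$ has type $j$, $l\ge1$, and $(j,l)\ne(0,1)$.

**Lemma 4.3.** *There are $Q\ge12D$ and $\omega$, depending only on $\lambda$, such that distinct sites are at least $12D$ apart and every long position is at least $12D$ from every site.*

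*Proof.* Divide imaginary parts by $Q$ and reduce modulo one. The sites give $0$, $\omega$, and $\Lambda\omega$. The long positions give

$$\Lambda^l\omega\ \ (l\ge2),\qquad (1-\Lambda^l)\omega+\Lambda^l\ \ (l\ge1),\qquad (\Lambda-\Lambda^{l+1})\omega+\Lambda^lQ\ \ (l\ge1).$$

Consider the differences between two site values of distinct types, and between a long value and a site value. Their coefficients of $\omega$ are nonzero and independent of $Q$. Apart from finitely many terms, these coefficients form finitely many asymptotically geometric sequences.

Lemma 4.1 thus supplies $\delta_0\le1/2$ independent of $Q$. Take $Q=\lceil12D/\delta_0\rceil$, and then choose $\omega$ by that lemma. This settles all pairs except two sites of the same type.

A nonzero element of $\Gamma$ has the form $-2j+\mathrm iQ(j+lQ)$. Either $j+lQ\ne0$ or $|j|\ge Q$, so its modulus is at least $Q$. □

These choices ensure that $\operatorname{Im}v_j\ge2|\operatorname{Re}v_j|$ and $|v_j|\ge4$.

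Let $\rho=p_{\max}$ if $p_{\max}<1$, and $\rho=\lambda$ otherwise. Take a small number $\varepsilon$ of the form $\rho\lambda^i$. Choose $h>0$ such that

$$\frac{2\pi}{h}\in Q^2\mathbb Z,\qquad \nu:=1-\frac{\kappa\varepsilon}{2h}\in[\varepsilon^{2/3},2\varepsilon^{2/3}]. \tag{4.2}$$

This is possible because the first condition leaves values of $\nu$ with spacing $O(\varepsilon)$. Put $b=\varepsilon/h\in[1/\kappa,2/\kappa]$.

Around each site $a$ of type $j$ with $\operatorname{Re}a\ge-2/h$, define

$$g(a+\xi)=-\chi_{D_j}(|\xi|)+\tilde\chi_\delta(|\xi|)\big[b\log(1-\xi/v_j)-\xi\big],\qquad|\xi|\le3D.$$

The second term is understood to vanish for $|\xi|\ge\delta$. Set $g=0$ outside these disjoint discs, and put $\Phi(\zeta)=\zeta+g(\zeta)$. In a neighborhood of $a$ whose radius does not depend on $\varepsilon$,

$$\Phi(\zeta)=a-D_j+b\log\frac{a+v_j-\zeta}{v_j}. \tag{4.3}$$

By (4.2), $g$ has period $2\pi\mathrm i/h$. We can therefore define $G:\mathbb C\to\mathbb C$ by $G(0)=0$ and

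$$G(u)=Jh^{-1}e^{h\Phi(\zeta)}=Ju\,e^{hg(\zeta)},\qquad u=h^{-1}e^{h\zeta}.$$

**Lemma 4.4.** *For a sufficiently small fixed $\delta$ and all sufficiently small $\varepsilon$, we have $|g|\le D+1$ and $G\in C^\infty\cap\mathcal F_2(m_1,L_1,K_1)$. The constants depend only on $\lambda$ and $\kappa$.*

*Proof.* The bracket in the definition of $g$ is $O(|\xi|)$, so $|g|\le D+1$ for small $\delta$. Outside the discs of radius $\delta$, the real derivative satisfies $\|\Phi'-I\|\le1/2$. Inside such a disc, $\Phi'$ differs by $O(\delta)$ from multiplication by

$$(1-\tilde\chi_\delta)+\tilde\chi_\delta\cdot(-b/v_j).$$

Moreover,

$$\operatorname{Re}J=\frac1{\sqrt2},\qquad \operatorname{Re}\Big(-\frac{Jb}{v_j}\Big)=\frac{b\,(\operatorname{Im}v_j-\operatorname{Re}v_j)}{\sqrt2\,|v_j|^2}>0.$$

For small fixed $\delta$, it follows that $\langle J\Phi'(\zeta)[\xi],\xi\rangle\ge m_0|\xi|^2$ everywhere, with $m_0>0$ independent of $\varepsilon$. The first two derivatives of $g$ are also uniformly bounded.

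The chain rule gives

$$G'(u)[d]=Je^{hg(\zeta)}\,hu\;\Phi'(\zeta)\big[d/(hu)\big].$$

Thus $G'$ is bounded and $\langle G'(u)[d],d\rangle\ge(m_0-O(h))|d|^2$. For $|hu|\ge e^{-3}$, differentiating once more gives a uniform bound on $G''$. For $|hu|\le e^{-3}$, we have $G(u)=Ju$. □

Finally, define

$$f(x)=G(u),\qquad u=c_0(x-x^*),\qquad c_0=\frac{m_1}{2p_{\max}L_1^2},\qquad x^*=\Big(\frac1\varepsilon+\frac2{c_0h}\Big)\mathbf 1. \tag{4.4}$$

Then $f\in\mathcal F_2(c_0m_1,c_0L_1,c_0^2K_1)$, and $x\ge\varepsilon^{-1}\mathbf 1$ whenever $|u|\le2/h$.

### 4.3. Proof of Theorem 4.1

All estimates below are uniform as $\varepsilon\to0$. We measure residuals and references by their levels

$$\ell(z)=h^{-1}\ln(h\|H(z)\|),\qquad \bar\ell_k=h^{-1}\ln(h\bar r_k).$$

Suppose that $\mu\in[\gamma,\mu_0]$, $\|s\|_\infty\le\varepsilon^{3/4}$, and $|u|\ge1/(10h)$. The inequality $\|H\|\ge|G(u)|-\|s\|$ gives

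$$\ell(z)\ge\operatorname{Re}\Phi(\zeta)-O(\varepsilon^{3/4}). \tag{4.5}$$

If also $|u|\le2/h$, Lemma 4.2 gives $\|H\|=|G(u)|+O(\varepsilon^{3/4})$. In that case,

$$\ell(z)=\operatorname{Re}\Phi(\zeta)+O(\varepsilon^{3/4}). \tag{4.6}$$

For $\alpha=t\varepsilon$, we have $\kappa\alpha=2(1-\nu)th$. The test (2.1) becomes

$$\ell(z^k+\alpha\Delta z^k)\le\bar\ell_k+\frac{\ln(1-\kappa\alpha)}{2h}. \tag{4.7}$$

Its right side is at most $\bar\ell_k-(1-\nu)t$, and equals this value up to $O(\varepsilon)$ for bounded $t$.

Take any start with $|\zeta^0|<\varepsilon^{3/4}$ and $\|s^0\|_\infty<\varepsilon^{3/4}$. Then $\bar\ell_0=-D+o(1)$, so $r_0=(2+o(1))/(\kappa\varepsilon)$. Successive values of $\varepsilon$ have ratio $\lambda$, so we can arrange that $\lambda R/2\le r_0\le R$.

Put $E_0=-1$, $E_1=-2$, and $E_2=\Lambda-1$. We prove by induction that, for each $k\le N_{1/2}$, there is a site $a$ of type $j$, with real part $y$, such that

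$$\begin{gathered}
\mu_k\in[\gamma,\mu_0],\qquad \|s^k\|_\infty\le\varepsilon^{3/4},\qquad -2/h\le y\le\operatorname{Re}a_j,\qquad \bar\ell_k\le y+E_j,\\
|\zeta^k-a|\le\varepsilon^{3/4}\ \ (j=0,1),\qquad |\zeta^k-a|\le\Lambda\varepsilon^{3/4}\ \ (j=2).
\end{gathered} \tag{4.8}$$

This holds at $k=0$ with $a=0$. Assume that it holds up to some $k<N_{1/2}$. By (4.3) and (4.6),

$$\bar\ell_k\ge\ell(z^k)=y-D_j+O(\varepsilon^{3/4}). \tag{4.9}$$

Since $r_k>r_0/2$, we have $y\ge-1/h$ and $\beta_k=\gamma$.

**The direction.** Lemma 3.1 gives $\Delta z^k=O(1/\varepsilon)$. By Lemma 4.2, the bound on $s$ holds at every trial point. The bound on $\mu$ is preserved by convexity.

The second equation of (2.2) now gives $\Delta u=-G'(u^k)^{-1}G(u^k)+O(1)$. Near $a$, the map $G$ is holomorphic, and (4.3) yields $-G/G'=u(a+v_j-\zeta)/b$. The trial with $\alpha=t\varepsilon$ therefore has coordinates

$$u_t=u^k(1+thW),\qquad \zeta_t=\zeta^k+h^{-1}\log(1+thW), \tag{4.10}$$

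where

$$W=a+v_j-\zeta^k+O(\varepsilon)=v_j+O(\varepsilon^{3/4}).$$

Since $|1+thW|\ge|\operatorname{Im}W|/|W|\ge1/2$, estimate (4.5) applies to every trial.

**The initializer.** Suppose that $k\ge1$. The previous step had $t\in\{1,\Lambda\}$, as the induction will show. By (4.10), $\|x^k-x^{k-1}\|$ lies between two positive constants. The corresponding changes in $\mu$, $s$, and $\varphi$ are $o(1)$. Hence

$$P_k\ge\frac{m_1}{c_0L_1^2}-o(1)>p_{\max}.$$

Thus $\rho_k=\rho$, as is also true for $k=0$. The trials preceding $t=1$ are the full step and steps $t=\Lambda^l$ with $l\ge1$.

**Long trials are rejected.** Consider any of these trials other than $t=\Lambda$ at a site of type $0$.

First suppose that $t^2h|W|^2\ge8D$, which includes the full step. We have

$$|1+thW|^2=1-\kappa\alpha+2th(1-\nu+\operatorname{Re}W)+t^2h^2|W|^2.$$

Here $1-\nu+\operatorname{Re}W\ge-2\nu$. Also $th|W|\ge\sqrt{8Dh}$ and $\nu=o(\sqrt h)$, so $4\nu th\le\frac12t^2h^2|W|^2$. Therefore

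$$|1+thW|^2\ge1-\kappa\alpha+4Dh\ge(1-\kappa\alpha)(1+4Dh).$$

By (4.5) and $|g|\le D+1$, the level of the trial is at least

$$y+D-1+\frac{\ln(1-\kappa\alpha)}{2h}-o(1).$$

Since $\bar\ell_k\le y+\Lambda=y+D-6$, the test (4.7) fails.

Now suppose that $t^2h|W|^2<8D$. Then $t=O(\varepsilon^{-1/2})$, and expanding the logarithm in (4.10) gives

$$\zeta_t=a+tv_j-\tfrac12t^2hW^2+o(1).$$

This point is within $5D$ of a long position, so $g(\zeta_t)=0$ by Lemma 4.3. As $\operatorname{Re}W^2<0$, the level of the trial is at least $y+t\operatorname{Re}v_j-o(1)$.

On the other hand, $E_j\le\operatorname{Re}v_j$ and $\nu t=o(1)$. The right side of (4.7) is therefore at most $y+\operatorname{Re}v_j-t+o(1)$. Because $\operatorname{Re}v_j\ge-1$, the level exceeds it by at least

$$(t-1)\operatorname{Re}v_j+t-o(1)\ge1-o(1).$$

This trial is rejected as well.

**The unit trial is acceptable.** By (4.10), $\zeta_1=a+v_j+O(\varepsilon)$.

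For $j\in\{0,1\}$, its level is $y-1-D+O(\varepsilon^{3/4})$. By (4.9), the right side of (4.7) is at least $y-D-1+\nu-O(\varepsilon^{3/4})$. The test holds because $\nu\ge\varepsilon^{2/3}$.

For $j=2$, the level is $y+\Lambda-D+o(1)=y-6+o(1)$, and the right side of (4.7) is at least $y-5-o(1)$. The test again holds.

**Closing the induction.** At a site of type $0$, the trial $t=\Lambda$ has position

$$\zeta_\Lambda=a+\Lambda v_0-(\Lambda-1)(\zeta^k-a)+O(\varepsilon)$$

and level $y-\Lambda-4+o(1)$. It lies within $\Lambda\varepsilon^{3/4}$ of a site of type $2$. If it is rejected, (4.7) forces $\bar\ell_k\le y-4+o(1)$.

Let $y'$ be the real part of the next site. Using only $\bar\ell_{k+1}\le\bar\ell_k$, we obtain the following exhaustive list.

| Transition | Accepted $t$ | $y'$ | Upper bound on $\bar\ell_{k+1}$ |
|---|---|---|---|
| $0\to2$ | $\Lambda$ | $y-\Lambda$ | $y-1=y'+E_2$ |
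| $0\to1$ | $1$ | $y-1$ | $y-4+o(1)\le y'+E_1$ |
| $1\to0$ | $1$ | $y-1$ | $y-2=y'+E_0$ |
| $2\to0$ | $1$ | $y+\Lambda$ | $y+\Lambda-1=y'+E_0$ |

The bounds on $y'$ and on the new position follow in each case. This proves (4.8) at $k+1$.

In all four cases, $\bar\ell_k-\ell(z^{k+1})\le3D$. Since $h\bar r_k\le hr_0\le2$,

$$\bar r_k-r_{k+1}\le h\bar r_k\big(\bar\ell_k-\ell(z^{k+1})\big)\le6D.$$

This is (4.1) with $c_2=6D$. Finally, $\rho_k=\rho$ and $\alpha_k\le\Lambda\varepsilon=O(1/R)$, which gives the number of rejections. □

### 4.4. Sharp complexity bounds

We recall the rules of Table 1. The maximum rule takes $C_k$ to be the largest $M(z^j)$ with $\max\{0,k-p\}\le j\le k$. The averaging rule with factor $\eta\in[0,1]$ has

$$\theta_k=(1+\eta+\dots+\eta^{k+1})^{-1}. \tag{4.11}$$

Both are admissible.

**Corollary 4.1.** *For every admissible reference sequence,*

$$\sum_{k<N}\theta_k\le\frac{2r_0}{c_1}\qquad\text{and}\qquad\sum_{k<N_{1/2}}\theta_k\ge\frac{r_0}{2c_2}-1. \tag{4.12}$$

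*The first inequality holds under the assumptions of Theorem 3.1. The second holds in the setting of Theorem 4.1 whenever $N_{1/2}$ is finite. In particular, every admissible rule needs $\Omega(R)$ iterations there.*

*Proof.* The first inequality follows by summing (2.3) and using (3.1). For the second, (4.1) gives $\bar r_{N_{1/2}}\le\bar r_{N_{1/2}-1}\le r_0/2+c_2$. Summing the upper estimate in (2.3) proves the claim. □

The weight in (1.2) is small when the merit value is large. This suggests the rescaled update

$$C_{k+1}=\frac{(C_k+\hat C_k)M(z^{k+1})}{M(z^{k+1})+\hat C_k},\qquad \hat C_k=\max\{1,C_k\}. \tag{4.13}$$

It coincides with (1.2) once $C_k\le1$, so the final phase of the method is unchanged.

**Corollary 4.2.** *Let $m,L,K$ be as in Theorem 4.1. Over $f\in\mathcal F_2(m,L,K)$ and starts with $r_0\le R$, the worst-case counts as $R\to\infty$ are those in Table 1, with constants independent of $p$ and $\eta$. The upper bounds hold on every class $\mathcal F_n(m,L,K)$.*

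*Proof.* For large $R$, the starts of Theorem 4.1 have $N\ge N_{1/2}$.

For (1.2), we always have $\theta_k\ge1/(1+R^2/2)$. On the problem of Theorem 4.1, $r_{k+1}\ge r_0/2-c_2$ for $k<N_{1/2}$, so $\theta_k=O(R^{-2})$. Now (4.12) gives $\Theta(R^3)$.

For (4.13), $\theta_k=\hat C_k/(\hat C_k+M(z^{k+1}))\ge1/2$, which gives $\Theta(R)$.

For (4.11), we have

$$\max\Big\{1-\eta,\frac1{k+2}\Big\}\le\theta_k\le1-\eta+\frac1{k+2}.$$

If $\eta=1$, (4.12) gives a worst case with $\ln N=\Theta(R)$. If $1/(1-\eta)\le R$, it gives $N=O(R/(1-\eta))=O(R^2)$. The harmonic terms then contribute only $O(\ln R)$, and the matching lower bound follows.

For the maximum rule, (3.1) gives $\bar r_{k+p+1}\le\bar r_k-c_1$ whenever $k+p<N$. On the problem of Theorem 4.1, $\bar r_{k+p+1}\ge r_{k+1}\ge\bar r_k-c_2$ for $k<N_{1/2}$. Summing over blocks of length $p+1$, and using $\bar r_{N_{1/2}}\le r_0/2+c_2$, gives $\Theta((p+1)R)$.

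The counts of rejected trials follow from the per-iteration bounds in Theorems 3.1 and 4.1. □

## 5. Other initializers and linear problems

### 5.1. Changing the initializer does not improve the order

Call an initializer *history based* if $\rho_k$ is a deterministic function of $z^0,\dots,z^k$, their residual vectors $H(z^0),\dots,H(z^k)$, and $\alpha_0,\dots,\alpha_{k-1}$. This includes both BB formulas and any deterministic way of combining them or adding step memory.

**Theorem 5.1.** *Fix $\tau$, $w\in\mathbb R^6_+$, and the parameters of Algorithm 2.1, and use the update (1.2). There are $m,L,K>0$, depending only on $\lambda$ and $\kappa$, with the following property. For every safeguarded history-based initializer and every sufficiently large $R$, some $f\in\mathcal F_6(m,L,K)$ and some start with $r_0\le R$ require $\Omega(R^3)$ iterations and $\Omega(R^3\log R)$ rejected trials to halve the residual.*

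*Proof.* We first prescribe a run and then interpolate it. Put

$$\Sigma=1+\frac4{\Lambda-1},\qquad P=100\Lambda\Sigma,\qquad U=\lfloor R/P\rfloor,\qquad k_*=\lfloor U^3/2\rfloor.$$

Let $\phi_1=2\pi/U$, $\phi_2=\phi_1+2\pi/U^2$, and $\phi_3=\phi_1+2\pi/U^3$. Define unit vectors

$$\hat u^k=3^{-1/2}\big(e^{\mathrm ik\phi_1},e^{\mathrm ik\phi_2},e^{\mathrm ik\phi_3}\big)\in\mathbb C^3.$$

For $1\le l\le k_*$, one of $l\phi_1$, $l(\phi_2-\phi_1)$, and $l(\phi_3-\phi_1)$ lies in $[\pi/U,\pi]$. Hence any two of $\hat u^0,\dots,\hat u^{k_*}$ are at least $1/(\sqrt3\,U)$ apart.

We write $x=2R\mathbf 1+u$ and take $u^k=\varrho_k\hat u^k$. The radii will lie in $[R/2,R]$, so these points are at least $P/4$ apart. Start with $\varrho_0=R-\Sigma-2$ and $s^0=0$, and prescribe

$$f(x^0)=Ju^0+(\Sigma+1)J\hat u^0,\qquad f(x^k)=Ju^k\quad(k\ge1).$$

Lemma 4.2 will be used with $\varepsilon=1/R$. It gives $r_0=R-1+o(1)$. We maintain

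$$\bar r_k\ge2R/3,\qquad \Sigma\le\bar r_k-\varrho_k\le\Lambda\Sigma+1,\qquad \|s^k\|_\infty\le R^{-3/4}. \tag{5.1}$$

At iteration $k<k_*$, the prescribed history determines $\rho_k$. Choose the step $\alpha_k=\rho_k\lambda^i$ for which

$$\Sigma_k:=\kappa\alpha_k\bar r_k/2\in[\Sigma,\Lambda\Sigma).$$

Put

$$\varrho_{k+1}=\bar r_k-\Sigma_k-1,\qquad \Delta x^k=d=(u^{k+1}-u^k)/\alpha_k.$$

Determine $\Delta\mu^k$ and $\Delta s^k$ from the first and last equations of (2.2).

We have $u^{k+1}-u^k=\mathrm i\phi_1u^k+\xi$, with $\|\xi\|\le3\Lambda\Sigma$ and $\pi P\le\|\phi_1u^k\|\le7P$. Thus $\|d\|=\Theta(R)$, and Lemma 4.2 preserves the bound on $s$. The vector

$$y=-f(x^k)+s^k+\Delta s^k=-Ju^k+O(1)$$

also has norm $\Theta(R)$. The angle between $\mathrm iu^k$ and $-Ju^k$ is $\pi/4$, so the angle between $d$ and $y$ is at most $\pi/3$. Consequently, the symmetric matrices

$$A_k=I-\frac{dd^\top}{\|d\|^2}+\frac{yy^\top}{\langle y,d\rangle}$$

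are uniformly bounded and uniformly positive definite. Since $A_kd=y$, prescribing $f'(x^k)=A_k$ makes $\Delta z^k$ the Newton direction.

The new residual is $r_{k+1}=\varrho_{k+1}+o(1)$, whereas $\bar r_k\sqrt{1-\kappa\alpha_k}=\bar r_k-\Sigma_k-o(1)$. Thus $\alpha_k$ passes (2.1). By (2.3),

$$\bar r_k-\bar r_{k+1}\le24\Lambda\Sigma/R^2.$$

The total decrease over $k_*$ iterations is less than $R/4$. This preserves (5.1) and gives $r_k>R/2$ for all $k\le k_*$.

Now define

$$f(x)=Ju+\chi_{\Sigma+1}(\|u-u^0\|)J\hat u^0+\sum_{k<k_*}\tilde\chi_\delta(\|u-u^k\|)(A_k-J)(u-u^k).$$

The separation of the points ensures that $f$ has the prescribed values and derivatives. Within distance $\delta$ of $u^k$, $k<k_*$, its derivative is a convex combination of $J$ and $A_k$ up to $O(\delta)$. Elsewhere $\|f'-J\|\le1/2$. For a small fixed $\delta$, we therefore have $f\in\mathcal F_6(m,L,K)$ with uniform constants. The second term never decreases the norm, so also $\|f(x)\|\ge\|u\|-1$ everywhere.

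It remains to check that all earlier trials are rejected. Each has $\alpha=t\alpha_k$ with $t\ge\Lambda$. The function

$$\Xi(t)=\|u^k+t(u^{k+1}-u^k)\|-\bar r_k+t\Sigma_k$$

is convex, with $\Xi(0)\le-\Sigma$ and $\Xi(1)=-1$. Hence $\Xi(t)\ge-1+(\Lambda-1)(\Sigma-1)=3$ for $t\ge\Lambda$. The residual at such a trial is at least

$$\bar r_k-t\Sigma_k+\Xi(t)-2>\bar r_k-t\Sigma_k\ge\bar r_k\sqrt{1-\kappa\alpha}.$$

The algorithm therefore follows the prescribed run for $k_*=\Omega(R^3)$ iterations. Since $\rho_k\ge\underline\rho$ and $\alpha_k=O(1/R)$, each iteration rejects $\log_\Lambda R-O(1)$ trials or more. □

### 5.2. Symmetric positive-definite linear problems

On this class, NBB converges globally and quadratically [6, Corollary 4.3]. However, undamped active-set iterations can cycle on it [18, 19]. The next result shows how long (1.2) tolerates such a cycle. Up to a sign change, the data are those of Curtis, Han, and Robinson [18]:

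$$B=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad q=\begin{pmatrix}-2\\-1\\3\end{pmatrix}.$$

The leading principal minors of $B$ are $4$, $11$, and $2$.

**Proposition 5.1.** *Let $\tau=0$, and fix $w\in\mathbb R^3_+$ and an integer $A\ge13/\sqrt{1-\kappa}$. Apply NBB to $f(x)=Bx+Tq$ from $x^0=0$ and $s^0=AT\mathbf 1$. For all sufficiently large $T$, we have $r_0=\Theta(T)$, and*

$$\alpha_k=1,\qquad r_{k+1}\ge T\qquad(0\le k\le T^2/4).$$

*Proof.* Consider the three pairs $(x,s)$ given by

$$\big(0,\ (-2,-1,3)\big),\qquad \tfrac1{11}\big((13,-6,0),\ (0,0,-2)\big),\qquad \tfrac13\big((-1,0,-2),\ (0,2,0)\big).$$

Setting the smaller of $x_i,s_i$ to zero for each $i$, and solving $s=Bx+q$, maps each pair to the next cyclically. It also maps $(0,A\mathbf 1)$ to the first pair.

We show that the iterates follow $T$ times this cycle up to $O(1/T)$. At the start and near these points, $|x_i-s_i|=\Theta(T)$. Hence $\psi_i=2v_i+E$, where $v_i=\min\{x_i,s_i\}$, $E,E_\mu=O(1/T)$, and $E_x,E_s=O(T^{-2})$. Lemma 3.1 gives $\Delta z=O(T)$. While $C_k\ge1$, the last equation of (2.2) thus becomes

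$$(1+\mu)(v_i+\Delta v_i)=(\mu-\gamma)v_i+O(1/T),$$

where $\Delta v_i$ is the increment of the smaller variable.

The first term on the right vanishes, because $v_i=0$ initially and $\mu=\gamma$ after a full step. The full trial also satisfies $s=Bx+Tq$ exactly. It is therefore within $O(1/T)$ of the next scaled pair, with a constant independent of $k$.

The norms of the three vectors $\min\{x,s\}$ are $\sqrt5$, $\sqrt{40}/11$, and $\sqrt5/3$. So the residual of the full trial lies in $[T,9T]$. Since $r_0\ge AT$, this trial is accepted whenever $C_k\ge C_0/2$. Finally,

$$C_k-C_{k+1}\le C_0/M(z^{k+1})\le2C_0/T^2,$$

so $C_k\ge C_0/2$ for all $k\le T^2/4$. □

For integer $T$ and $w=0$, the problem and the starting point have $O(\log T)$ bits. The iteration count is thus exponential in the input length, and the BB factor is never used during these iterations.

## 6. Conclusions and outlook

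On strongly monotone WCPs with fixed constants, the worst-case cost of NBB is $\Theta(R^3)$ iterations and $\Theta(R^3\log R)$ rejected trials. One factor $R$ comes from damping, and the factor $R^2$ comes from the reference update. No safeguarded history-based initializer improves these orders. The rescaled update (4.13) removes the factor $R^2$, and no admissible reference does better with the BB initializer.

The cubic examples are nonlinear and are not gradient mappings. Their ratio $L/m$ is independent of $R$ but large, and we have not tried to minimize it. They show that prolonged stalling is compatible with strong monotonicity, but they do not identify the cause of the particular failures reported in [6]. For symmetric positive-definite linear problems with $\tau=0$, we have shown only that the exponent lies between $2$ and $3$. Randomized initializers, and initializers that use the current Jacobian or rejected trial values, also remain to be studied.
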